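\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]

\begin{document}

\title[Stochastic Approximation and the Logarithmic Integral]
{Semimartingale Stochastic Approximation under a Sharp Logarithmic Integral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

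\begin{abstract}
The almost sure convergence of the solution of a Robbins--Monro type SDE with predictable coefficients is studied. Lazrieva, Sharia and Toronjadze proved convergence when the normalized noise has a finite total square characteristic. Let $\cN(r)$ be the amount of noise accumulated while the noise-to-drift ratio or the jump size exceeds $r$. It is shown that $\int_0^1\log(1+\cN(r))\,dr<\infty$ is enough, and that no bound on $\cN$ with a divergent logarithmic integral is enough. For the classical algorithm with exponentially integrable noise and predictable gains, the exact substitute for $\sum\gamma_n^2<\infty$ is $\sum\gamma_k^*/k<\infty$, where $\gamma^*$ is the decreasing rearrangement of the gains. In particular, the well-known exponential criterion for nonrandom gains is false for predictable ones.
\end{abstract}

\maketitle
\tableofcontents

\addtocounter{section}{-1}
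\numberwithin{equation}{section}
\section{Introduction}

Stochastic approximation goes back to the 1951 paper of H.~Robbins and S.~Monro \cite{RM}, who proposed the recursion
\begin{equation}\label{rm}
 z_n=z_{n-1}+\gamma_n\big(R(z_{n-1})+\xi_n\big)
\end{equation}
for finding the root (here $0$) of a function $R$ observed with errors $\xi_n$. In 1954 J.~Blum \cite{Bl} proved its almost sure convergence when $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The Robbins--Siegmund lemma \cite{RS} of 1971 extends this to predictable gains, that is, to gains computed from past observations.

Such gains are typical of recursive estimation. To treat it in discrete and continuous time at once, N.~Lazrieva, T.~Sharia and T.~Toronjadze (see \cite{LST}) studied the Robbins--Monro (RM) type SDE
\begin{equation}\label{sde}
 z_t=z_0+\int_0^tH_s(z_{s-})\,dK_s+\wt M_t,\qquad \wt M_t=\int_0^tM(ds,z_{s-}).
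\end{equation}
Here $K$ is a predictable increasing process, $H$ is a predictable random field and $M(u)$ is a family of local martingales. In dimension one put $V_t(u)=2uH_t(u)+H_t^2(u)\Delta K_t$, and let $[a]^\pm$ be the positive and negative parts of $a$. The main theorem of \cite{LST} (Theorem 1.2.1 there) states that $z_t\to0$ a.s. under conditions which can be written as follows:
\begin{enumerate}
\item[(A)] $H_t(0)=0$, and $uH_t(u)<0$ for $u\ne0$;
\item[(B)] $d\la M(u)\ra_t\le B_t(1+u^2)\,dK_t$ with $\int_0^\infty B\,dK<\infty$;
\item[(II)] $[V_t(u)]^+\le D_t(1+u^2)$ with $\int_0^\infty D\,dK<\infty$, and\\
$\int_0^\infty\inf_{\ve\le|u|\le1/\ve}[V(u)]^-\,dK=\infty$ for each $\ve\in(0,1)$.
\end{enumerate}
(The alternative group (I) of \cite{LST} implies (II).) Multidimensional truncated procedures in discrete time were later treated by the same method in \cite{Sh}.

Condition (B) corresponds to $\sum\gamma_n^2<\infty$, and in special models it has been weakened in two ways. The first uses other powers of the gains. M\'etivier and Priouret \cite{MP} (see also \cite[Section 4.2]{Be}) require $\sum\gamma_n^{1+q/2}<\infty$ for noise bounded in $L^q$. Li \cite{Li} and Karandikar, Rao and Vidyasagar \cite{KRV} treat i.i.d.\ noise in $L^p$ with gains of order $n^{-1/p}$. In 2026 Nguyen, Nguyen, Nguyen and Maguluri \cite{NNNM} proved convergence for nonincreasing gains with $\sum\gamma_n^p<\infty$ and state-dependent noise with conditional moments of order $p>1$.

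The second way allows much larger gains, but takes them nonrandom. For sub-Gaussian noise it leads to the criterion
\begin{equation}\label{expcrit}
 \sum_n e^{-c/\gamma_n}<\infty\quad\text{for all }c>0,
\end{equation}
see \cite[Section 4.2]{Be} and \cite[Ch.~5]{KY}. For diffusions with a nonrandom noise intensity, criteria of this form are necessary and sufficient (Chan and Williams \cite{CW}; Appleby, Cheng and Rodkina \cite{ACR}).

In the present work we find how far (B) can be weakened for the general equation (\ref{sde}), all of whose coefficients are random. Suppose that $[V_t(u)]^-\ge c_\ve g_t(1+u^2)$ for $|u|\ge\ve$, with constants $c_\ve>0$ and a predictable process $g\ge0$. Then $B/g$ is a noise-to-drift ratio. Put
\begin{equation}\label{N0}
 \cN_0(r)=\int_0^\infty B_tI_{\{B_t>rg_t\}}\,dK_t+\int_0^\infty\!\!\int_{|x|>r}|x|\,\nu(dt,dx),
\end{equation}
where $\nu$ is the jump compensator of $\int(1+z_-^2)^{-1/2}d\wt M$. We prove that the requirement $\int_0^\infty B\,dK<\infty$ can be replaced by
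\begin{equation}\label{log}
 \int_0^1\log\big(1+\cN_0(r)\big)\,dr<\infty\quad\text{a.s.}
\end{equation}
The theorem of \cite{LST} is the case $g=0$, in which $\cN_0(r)=O(1/r)$. Condition (\ref{log}) allows $\cN_0(r)$ to be as large as $\exp\{r^{-1}\log^{-2}(1/r)\}$. We also prove that every bound on $\cN_0$ with a divergent logarithmic integral admits a counterexample, so the logarithm cannot be improved.

The paper has two further sections. In subsection \ref{s11} the oscillations of a local martingale are estimated. The main theorem is proved in subsection \ref{s12}, in $\R^d$, for a general Lyapunov function and without second moments. Condition (\ref{log}) is derived from it in subsection \ref{s13}. Subsection \ref{s14} gives a new criterion for predictable gains in (\ref{rm}), and shows that the power and exponential criteria above also follow from the main theorem. Section \ref{s2} contains the converse results. They show, in particular, that (\ref{expcrit}) is not sufficient for predictable gains.

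Several ideas are borrowed. The field $V$ and its splitting into positive and negative parts form the ``nonstandard representation'' of \cite{LST}. The pathwise comparison of noise with accumulated drift is due to Kushner and Clark \cite{KC} and Kulkarni and Horn \cite{KH}. Counting functions of weights appear in Jamison, Orey and Pruitt \cite{JOP}. Our summation over dyadic scales is akin to Dudley's entropy bound \cite{Du}, and our counterexample uses long runs of successes, as in the Erd\H{o}s--R\'enyi law \cite{ER}.

We work on a stochastic basis satisfying the usual conditions and use the notation and standard facts of \cite{JS}, \cite{LS}. The symbols $a\circ K$, $\theta\cdot m$ and $\psi*\mu$ denote integrals with respect to an increasing process, a semimartingale and a random measure. The class $\cV^+$ consists of adapted increasing c\`adl\`ag processes starting at $0$, and $A\prec A'$ means $A'-A\in\cV^+$. For vector martingales, $\la m\ra$ and $[m]$ denote traces. All conditions on random objects are required to hold a.s.

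\numberwithin{equation}{subsection}
\section{Convergence}

\subsection{The oscillations of local martingales}\label{s11}

For a process $Z$ and $G\in\cV^+$ put
$$
 \|Z\|_T=\sup_{T\le s\le t}\frac{|Z_t-Z_s|}{1+G_t-G_s}.
$$
We write $Z=O[G]$ if $\|Z\|_0<\infty$ a.s., and $Z=o[G]$ if $\|Z\|_T\to0$ a.s.\ as $T\to\infty$. A process with a finite limit is $o[G]$ for every $G$.

Let $m$ be an $\R^d$-valued local martingale with $m_0=0$, continuous part $m^c$, jump measure $\mu$ and compensator $\nu$. Introduce the random measure
$$
 Q(dt,dx)=d\la m^c\ra_t\,\delta_{\{0\}}(dx)+|x|^2I_{\{|x|\le1\}}\nu(dt,dx).
$$
A \emph{scale} is a predictable function $\rho=\rho(\omega,t,x)$ with values in $(0,\infty]$. Given a scale, put
$$
 Q^\rho=e^{|x|/\rho}Q,\qquad \Gamma=\rho^{-1}*Q^\rho,\qquad \cN(r)=I_{\{\rho>r\}}*Q^\rho_\infty .
$$
Divide the values of the scale into dyadic classes, and time into windows:
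$$
 \Lambda_j=\{2^{-j}<\rho\le2^{1-j}\},\ \ j\ge1;\qquad U_k=\{t>0:k-1<G_{t-}\le k\},\ \ k\ge0.
$$
Let $\cJ_k=\{j:Q(\Lambda_j\cap(U_k\times\R^d))>0\}$ be the random set of classes present in the $k$th window. Consider the following conditions:
\begin{enumerate}
\item[(E.0)] $I_{\{|x|>1\}}*\nu_\infty<\infty$, \ $|x|I_{\{|x|>1\}}*\nu=o[G]$, \ and $\Gamma=O[G]$;
\smallskip
\item[(E.1)] $\int_0^1\log(1+\cN(r))\,dr<\infty$;
\smallskip
\item[(E.2)] $\cN(r)<\infty$ for all $r>0$, and
$$
 \lim_{J\to\infty}\ \sup_k\sum_{j\in\cJ_k,\ j>J}2^{-j}\log\big(1+\cN(2^{-j})\big)=0 .
$$
\end{enumerate}
Since $\cN$ is nonincreasing, (E.1) gives $\sum_j2^{-j}\log(1+\cN(2^{-j}))<\infty$. Hence (E.1)$\Rightarrow$(E.2). Condition (E.1) is the principal one; (E.2) will be needed only for nonrandom gains.

\begin{definition}
The local martingale $m$ is \emph{$G$-admissible} if (E.0) and (E.2) hold for some scale.
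\end{definition}

If $m$ is $G$-admissible, then so is $I_F\cdot m$ for every predictable set $F$, with the same scale.

\begin{theorem}\label{t11}
Let $m$ be $G$-admissible and let $\theta$ be a bounded predictable $\R^d$-valued process. Then $\theta\cdot m=o[G]$ and $[m]=o[G]$.
\end{theorem}

We first prove an estimate for a single scale. Denote $\varphi(y)=e^y-1-y$.

\begin{lemma}\label{l11}
Let $Z$ be a real local martingale with $Z_0=0$ and jump compensator $\nu^Z$. Suppose that $\frac12\la Z^c\ra+\varphi(|x|)*\nu^Z\prec C$ for a predictable $C\in\cV^+$. Then for each $y>0$, with probability at least $1-4e^{-y}$,
$$
 |Z_t-Z_s|\le C_t-C_s+2+2y+4\log(1+C_s)\quad\text{for all }s\le t .
$$
\end{lemma}

\begin{proof}
Put $\Psi=\frac12\la Z^c\ra+\varphi(x)*\nu^Z\prec C$. By the It\^o formula and integration by parts,
$$
 d\big(e^{Z-C}\big)=e^{Z_-}\big(e^{-C}d\Psi+de^{-C}\big)+d(\text{local martingale}).
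$$
Since $de^{-C}\le-e^{-C}dC$, the process $e^{Z-C}$ is a positive supermartingale.

Let $\tau_k=\inf\{t:C_t\ge k\}$, $k\ge0$. The same argument applies to $\pm(Z-Z^{\tau_k})$ and $C-C^{\tau_k}$. By the maximal inequality, outside a set of probability at most $2e^{-y}\sum_{k\ge0}(1+k)^{-2}\le4e^{-y}$, we have
$$
 |Z_t-Z_{\tau_k}|\le C_t-C_{\tau_k}+y+2\log(1+k)\quad\text{for all $k$ and all }t\ge\tau_k .
$$
Given $s\le t$, take $k=\lfloor C_s\rfloor$. Then $\tau_k\le s$ and $C_s-C_{\tau_k}\le1$. Adding the estimates at $s$ and at $t$ proves the lemma.
\end{proof}

We shall use two standard localization properties, valid outside one null set for all $s<t$. A stochastic integral has zero increment over $(s,t]$ if its integrand vanishes there. A locally square integrable martingale has zero increment over $(s,t]$ if its square characteristic has.

\begin{proof}[Proof of Theorem \ref{t11}]
We may assume $|\theta|\le1$. We first show that
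\begin{equation}\label{L}
 L:=\theta\cdot m^c+\psi*(\mu-\nu)=o[G]
\end{equation}
for every real predictable function $\psi$ with $|\psi(t,x)|\le|x|I_{\{|x|\le1\}}$.

For a predictable set $\Lambda\subset\Omega\times\R_+\times\R^d$ put
$$
 L^\Lambda=\big(\theta I_\Lambda(\cdot,0)\big)\cdot m^c+(\psi I_\Lambda)*(\mu-\nu).
$$
This martingale is locally square integrable, and $\la L^\Lambda\ra\prec I_\Lambda*Q$. Write $L^j=L^{\Lambda_j}$, $\psi_j=\psi I_{\Lambda_j}$ and $Q^j=I_{\Lambda_j}*Q^\rho$. Then
\begin{equation}\label{share}
 \sum_j2^jQ^j\prec2\Gamma,\qquad Q^j_\infty\le\cN(2^{-j}).
\end{equation}

Fix $\delta\in(0,1/4]$ and let $\lambda=\delta2^j$, so that $2\lambda\le1/\rho$ on $\Lambda_j$. We have $\Delta L^j_t=\int\psi_j\,(\mu-\nu)(\{t\},dx)$, and both measures have mass at most one. The convexity of $\varphi$ and $\varphi(0)=0$ therefore give
$$
 \varphi(\lambda|\Delta L_t^j|)\le\frac12\int\varphi(2\lambda|\psi_j|)\,(\mu+\nu)(\{t\},dx).
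$$
So the compensator of $\sum\varphi(\lambda|\Delta L^j|)$ is $\prec\varphi(2\lambda|\psi_j|)*\nu$. Since $\varphi(y)\le y^2e^y/2$ for $y\ge0$, Lemma \ref{l11} applies to $Z=\lambda L^j$ with $C=2\lambda^2Q^j\le4^j\cN(2^{-j})$. Take $y=j$ and use the Borel--Cantelli lemma. Almost surely, for all large $j$ and all $s\le t$,
\begin{equation}\label{onej}
 |L^j_t-L^j_s|\le2\delta\,2^j(Q^j_t-Q^j_s)+\delta^{-1}e_j,
\end{equation}
where $e_j=2^{-j}\big(10j+4\log(1+\cN(2^{-j}))\big)$. By (E.2),
$$
 \kappa_J:=\sup_k\sum_{j\in\cJ_k,\ j>J}e_j\to0\quad\text{as }J\to\infty .
$$

For $J<J'$ we have
$$
 L=L^{\{\rho>2^{-J}\}}+\sum_{J<j\le J'}L^j+L^{\{\rho\le2^{-J'}\}} .
$$
The first term has square characteristic at most $\cN(2^{-J})<\infty$, so it has a finite limit a.s. The last term has square characteristic at most $2^{-J'}\Gamma$. By Lenglart's inequality it tends to zero along a subsequence $J'\to\infty$, a.s.\ uniformly on compact intervals.

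An interval $(s,t]$ meets at most $2+G_t-G_s$ windows, and $L^j_t=L^j_s$ unless $j\in\cJ_k$ for one of them. Sum (\ref{onej}) over such $j>J$ and use (\ref{share}). Almost surely, for all large $J$ and all $s\le t$,
$$
 |L_t-L_s|\le\big|L_t^{\{\rho>2^{-J}\}}-L_s^{\{\rho>2^{-J}\}}\big|+4\delta(\Gamma_t-\Gamma_s)+\delta^{-1}\kappa_J(2+G_t-G_s).
$$
Thus $\lim_T\|L\|_T\le4\delta\|\Gamma\|_0+2\kappa_J/\delta$. Letting $J\to\infty$, and then $\delta\to0$ along a sequence, gives (\ref{L}).

The process $\theta\cdot m$ differs from a martingale of the form (\ref{L}) by
$$
 (\theta,x)I_{\{|x|>1\}}*\mu-(\theta,x)I_{\{|x|>1\}}*\nu .
$$
By (E.0) the first term is a finite sum and the second is $o[G]$. Hence $\theta\cdot m=o[G]$. Finally,
$$
 [m]=1*Q+|x|^2I_{\{|x|\le1\}}*(\mu-\nu)+|x|^2I_{\{|x|>1\}}*\mu .
$$
The second term is of the form (\ref{L}) and the third is a finite sum. For the first, $1*Q\prec r\Gamma+I_{\{\rho>r\}}*Q$, and the last process has a finite limit. So $\lim_T\|1*Q\|_T\le r\|\Gamma\|_0$ for every $r>0$, which completes the proof.
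\end{proof}

\subsection{Main theorem}\label{s12}

Let $z$ be an $\R^d$-valued solution of (\ref{sde}) on $[0,\infty)$. We assume only that $H(z_-)$ is predictable, that $|H(z_-)|\circ K_t<\infty$ for all $t$, and that $\wt M$ is a local martingale.

Fix a differentiable function $W:\R^d\to\R_+$ such that $W(0)=0$, $\inf_{|u|\ge\ve}W(u)>0$ for each $\ve>0$, and $\nabla W$ is Lipschitz with constant $2$. The basic example is $W(u)=|u|^2$. Then
\begin{equation}\label{smooth}
 W(u+x)\le W(u)+(\nabla W(u),x)+|x|^2 ,
\end{equation}
and the choice $x=-\nabla W(u)/2$ gives $|\nabla W|^2\le4W$. Put
$$
 V_t(u)=\int_0^1\big(\nabla W(u+aH_t(u)\Delta K_t),H_t(u)\big)\,da .
$$
For $W(u)=u^2$ this is the field $V$ of the Introduction. Define the normalized drift and noise by
$$
 Y=1+W(z),\qquad v=V(z_-)/Y_-,\qquad A=[v]^-\circ K,\qquad m=Y_-^{-1/2}\cdot\wt M .
$$
Let $\nu$ be the jump compensator of $m$, and let $S_\ve=\{u:\ve\le W(u)\le1/\ve\}$ for $0<\ve<1$. We use the following conditions, the last of which refers to a Borel set $S\subset\R^d$:
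\begin{enumerate}
\item[(J)] $[v_t]^+\Delta K_t\to0$ as $t\to\infty$, and $I_{\{|x|>\ve\}}*\nu_\infty<\infty$ for each $\ve$;
\smallskip
\item[(D)] $\inf_{u\in S_\ve}[V(u)]^-\circ K_\infty=\infty$ for each $\ve$;
\smallskip
\item[(C$_S$)] (i) $I_S(z_-)[v]^+\circ K_\infty<\infty$;\\
(ii) there is $G\in\cV^+$ such that $I_S(z_-)\cdot m$ is $G$-admissible and $I_S(z_-)\circ G=O[A]$.
\end{enumerate}

\begin{theorem}\label{main}
Suppose that {\rm(J)} and {\rm(D)} hold, and that {\rm(C$_S$)} holds for every $S=S_\ve$. Then a.s.\ either $z_t\to0$ or $W(z_t)\to\infty$. If {\rm(C$_S$)} also holds for $S=\{W\ge1\}$, then
$$
 z_t\to0\quad\text{a.s.\ as }t\to\infty .
$$
\end{theorem}

\begin{proof}
\emph{Step 1. A differential inequality.} Put $\wh z=z_-+H(z_-)\Delta K$. This process is predictable, and $W(\wh z)-W(z_-)=V(z_-)\Delta K$. Consider
$$
 F=W(z)-W(z_0)-V(z_-)\circ K-\nabla W(\wh z)\cdot\wt M .
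$$
We claim that $F\prec[\wt M]$.

The process $\nabla W(\wh z)-\nabla W(z_-)$ is the jump process of a predictable process of finite variation. So its integral with respect to $\wt M$ is the sum of its scalar products with $\Delta\wt M$ \cite[I.4.49]{JS}. If $W\in C^2$, the It\^o formula now shows that $F$ has finite variation, that its continuous part is $\prec\la\wt M^c\ra$, and that
$$
 \Delta F=W(\wh z+\Delta\wt M)-W(\wh z)-(\nabla W(\wh z),\Delta\wt M)\le|\Delta\wt M|^2 .
$$
This proves the claim for $W\in C^2$. The general case follows by mollification, since the mollified gradients keep the Lipschitz constant and converge uniformly.

Let $X=\log Y\ge0$ and $\theta=\frac12Y_-^{-1/2}\nabla W(\wh z)$. By the concavity of the logarithm, $X-X_0\prec Y_-^{-1}\cdot Y$. Hence
\begin{equation}\label{ito}
 X-X_0\prec v\circ K+2\theta\cdot m+[m].
\end{equation}
Moreover, $|\theta|^2\le W(\wh z)/Y_-\le1+[v]^+\Delta K$. By (J), $|\theta_t|\le2$ for large $t$ and $\Delta m_t\to0$. So (J) and (\ref{ito}) give
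\begin{equation}\label{jumps}
 \limsup_{t\to\infty}\Delta X_t\le0 .
\end{equation}

\emph{Step 2. Increments inside $S$.} Suppose that (C$_S$) holds, and put $m^S=I_S(z_-)\cdot m$. By Theorem \ref{t11},
$$
 Z:=I_S(z_-)[v]^+\circ K+2\big(\theta I_{\{|\theta|\le2\}}\big)\cdot m^S+[m^S]=o[G].
$$
Let $s$ be large and let $z_-\in S$ throughout $(s,t]$. Then (\ref{ito}) gives $X_t-X_s\le Z_t-Z_s-(A_t-A_s)$. Also $G_t-G_s\le c(\omega)(1+A_t-A_s)$ by (C$_S$)(ii). Consequently, a.s.\ for every $\delta>0$ there is $T$ such that
\begin{equation}\label{key}
 X_t-X_s\le\delta-\tfrac12(A_t-A_s)\quad\text{if $T\le s<t$ and $z_-\in S$ on $(s,t]$}.
\end{equation}
Fix $\omega$ for which (\ref{jumps}) holds, and (D) and (\ref{key}) hold for all $S_\ve$ with rational $\ve$.

\emph{Step 3. $X$ has a limit in $[0,\infty]$.} Otherwise there are $a,b$ with $0\le\liminf X<a<b<\limsup X$. Take $S=S_\ve$ containing $\{a\le\log(1+W)\le b\}$, and $\delta=(b-a)/3$. Choose $T$ such that (\ref{key}) holds and $\Delta X\le\delta$ after $T$. Pick $s_0>T$ with $X_{s_0}<a$, and put
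$$
 t=\inf\{u>s_0:X_u\ge b\},\qquad s=\sup\{u\in[s_0,t):X_u<a\}.
$$
Then $X_t\ge b$. Either $X_s<a$ or $X_{s-}\le a$, so $X_s\le a+\delta$, and in particular $s<t$. On $(s,t]$ we have $X_-\in[a,b]$. Now (\ref{key}) gives $b\le X_t\le a+2\delta$, a contradiction.

\emph{Step 4. Identification of the limit.} Suppose that $0<X_\infty<\infty$. Then $z_{t-}$ lies in some $S_\ve$ for all large $t$, and (\ref{key}) together with $X\ge0$ gives $A_\infty<\infty$. This contradicts (D). Hence $W(z_t)$ tends to $0$ or to $\infty$, and in the first case $z_t\to0$.

If (C$_S$) holds for $S=\{W\ge1\}$ and $W(z_t)\to\infty$, then (\ref{key}) for this $S$ shows that $X$ is bounded above. So this event has probability zero.
\end{proof}

\begin{proposition}\label{p12}
For $d=1$ and $W(u)=u^2$, conditions {\rm(A), (B), (II)} imply all the conditions of Theorem \ref{main}.
\end{proposition}

\begin{proof}
Condition (II) gives (D) and $[v]^+\circ K_\infty<\infty$. Condition (B) gives $\la m\ra_\infty<\infty$, as does the variant $\la\wt M\ra_\infty<\infty$ used in \cite{LST} for state-independent noise. So (J) and (C$_S$)(i) hold. For (C$_S$)(ii) take $G=0$ and $\rho\equiv\infty$. Then $\Gamma=0$, and both $\cN(r)$ and $|x|I_{\{|x|>1\}}*\nu_\infty$ are at most $\la m\ra_\infty$.
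\end{proof}

\subsection{Simple sufficient conditions}\label{s13}

In this subsection $\wt M$ is locally square integrable. Let $B,g\ge0$ be predictable processes such that
$$
 d\la\wt M\ra_t\le B_t\big(1+W(z_{t-})\big)\,dK_t,\qquad g\circ K_t<\infty\ \text{ for all }t.
$$
Define $\cN_0$ by (\ref{N0}), with $\nu$ the jump compensator of $m$.

\begin{proposition}\label{p13}
If {\rm(\ref{log})} holds, then $m$ is $(g\circ K)$-admissible.
\end{proposition}

\begin{proof}
The first two requirements of (E.0) follow from $\cN_0(1)<\infty$. Take $\rho=(B/g)\vee|x|$ on $\{Bg>0\}$ and $\rho=\infty$ elsewhere. Then $Q^\rho\le eQ$. Since $1*Q\prec\la m\ra\prec B\circ K$, we get $\Gamma\prec e\,g\circ K$. Further, $Q$ does not charge $\{B=0\}$, and outside this set $\rho>r$ implies $B>rg$ or $|x|>r$. Hence $\cN\le e\,\cN_0$, and (E.1) holds.
\end{proof}

\begin{corollary}\label{c13}
Suppose that {\rm(D)} and {\rm(\ref{log})} hold, and that
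\begin{enumerate}
\item[(S.1)] $[V_t(u)]^+\le D_t(1+W(u))$ with $D\circ K_\infty<\infty$;
\item[(S.2)] for each $\ve>0$ there is $c_\ve>0$ such that $[V_t(u)]^-\ge c_\ve g_t(1+W(u))$ whenever $W(u)\ge\ve$.
\end{enumerate}
Then $z_t\to0$ a.s.
\end{corollary}

\begin{proof}
Conditions (J) and (C$_S$)(i) follow from (S.1) and the finiteness of $\cN_0$. If $S\subset\{W\ge\ve\}$, then (C$_S$)(ii) holds with $G=g\circ K$ by (S.2) and Proposition \ref{p13}.
\end{proof}

\subsection{Examples}\label{s14}

\subsubsection{The RM algorithm with predictable gains}

Consider (\ref{rm}) in $\R^d$, and write $E_{n-1}=E(\,\cdot\mid\cF_{n-1})$. Assume that $E_{n-1}\xi_n=0$, that $\gamma_n>0$ is $\cF_{n-1}$-measurable, and that $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Let $\gamma_1^*\ge\gamma_2^*\ge\cdots$ be the gains arranged, for each $\omega$, in nonincreasing order. Put
$$
 \eta_n=|\xi_n|\big(1+W(z_{n-1})\big)^{-1/2}.
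$$
Let $R$ be a Borel function with $|R|^2\le C_R(1+W)$ which satisfies one of the following conditions for every $\ve\in(0,1)$:
\begin{enumerate}
\item[(R.1)] $\sup_{W(u)\ge\ve}(\nabla W(u),R(u))/(1+W(u))<0$;
\item[(R.2)] $d=1$, $W(u)=u^2$ and $\sup_{\ve\le|u|\le1/\ve}uR(u)<0$.
\end{enumerate}

For a positive nonincreasing sequence $a=(a_k)$ and $0<\alpha\le1$ put
$$
 \Phi_\alpha(a)=\sum_{k\ge1}\frac{a_k}{k}\,\big(\log(k+1)\big)^{1/\alpha-1},\qquad k_i=2^{2^i},\quad i\ge0 .
$$
The sum of $k^{-1}(\log(k+1))^{1/\alpha-1}$ over $k_i\le k<k_{i+1}$ lies between two positive multiples of $2^{i/\alpha}$. Therefore
\begin{equation}\label{cond}
 \Phi_\alpha(a)<\infty\iff\sum_i2^{i/\alpha}a_{k_i}<\infty .
\end{equation}

\begin{theorem}\label{t14}
Each of the following conditions implies $z_n\to0$ a.s.:
\begin{enumerate}
\item[(a)] $\sup_nE_{n-1}\exp\{(\eta_n/b)^\alpha\}<\infty$ and $\Phi_\alpha(\gamma^*)<\infty$, for some constants $b>0$ and $0<\alpha\le1$;
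\item[(b)] $\sup_nE_{n-1}\exp\{\eta_n/b\}<\infty$ for some constant $b>0$, and the gains are nonrandom and satisfy {\rm(\ref{expcrit})};
\item[(c)] $\sup_nE_{n-1}\eta_n^p<\infty$ and $\sum\gamma_n^p<\infty$ for some $p>1$;
\item[(d)] $P(\eta_n>y\mid\cF_{n-1})\le P(\eta>y)$ for all $n,y$, where $\eta\ge0$, $E\eta^p<\infty$ and $\sup_kk^{1/p}\gamma_k^*<\infty$ for some $p>1$;
\item[(e)] $\sum\gamma_n^{1+q/2}E_{n-1}\eta_n^q<\infty$ for some $q\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K_t=\lfloor t\rfloor$, $H_n=\gamma_nR$ and $G_t=\sum_{n\le t}\gamma_n$. Then $|\Delta m_n|=\gamma_n\eta_n$. Below, $C$ denotes finite quantities which may depend on $\omega$, but not on $n$, $k$, $i$ or $r$.

\emph{Large jumps.} In every case
$$
 \Sigma(r):=\sum_nE_{n-1}\big[\gamma_n\eta_nI_{\{\gamma_n\eta_n>r\}}\big]<\infty\quad\text{for all }r>0 .
$$
In cases (a) and (b), with $\alpha=1$ in the latter, the $n$th term is at most $C\exp\{-\frac12(r/(b\gamma_n))^\alpha\}$. In case (b) this is summable by (\ref{expcrit}). In case (a) it is summable because (\ref{cond}) implies $\gamma_k^*(\log k)^{1/\alpha}\to0$. In cases (c) and (e) Markov's inequality gives $\Sigma(r)\le Cr^{1-p}$ and $\Sigma(r)\le Cr^{1-q}$. In case (d), integrate the bound $\sum_k\gamma_k^*yI_{\{\gamma_k^*y>r\}}\le Cr^{1-p}y^p$ against the law of $\eta$ to get $\Sigma(r)\le Cr^{1-p}$. Thus the requirements on $\nu$ in (J) and (E.0) hold.

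\emph{Admissibility in case} (a). Put $\zeta_n=1\vee(\eta_n/b)$ and
$$
 \rho(n,x)=4b\gamma_n\Big(1\vee\frac{|x|}{b\gamma_n}\Big)^{1-\alpha}.
$$
At $x=\Delta m_n$ we have $|x|/\rho\le\zeta_n^\alpha/4$. Hence
$$
 \Delta\Gamma_n\le b\gamma_nE_{n-1}\big[\zeta_n^{1+\alpha}e^{\zeta_n^\alpha/4}\big]\le C\gamma_n,\qquad
 \cN(r)\le\sum_nE_{n-1}\big[e^{\zeta_n^\alpha/4}I_{\{4b\gamma_n\zeta_n^{1-\alpha}>r\}}\big].
$$
Every term of the last series is at most $C$. Consider the term whose gain has rank $k$, and put $h_k=4b\gamma_k^*(4\log(k+1))^{1/\alpha-1}$. If $h_k\le r$, the indicator vanishes unless $\zeta_n^\alpha>4\log(k+1)$, so the term is at most $C(k+1)^{-3}$. Therefore
$$
 \cN(r)\le C\big(1+\#\{k:h_k>r\}\big).
$$
Let $\bar h_i=\max\{h_k:k_i\le k<k_{i+1}\}$, so that $\bar h_i\le C2^{i(1/\alpha-1)}\gamma^*_{k_i}$. Considering the largest $i$ with $\bar h_i>r$, we find
$$
 \log\big(1+\#\{k:h_k>r\}\big)\le1+\sum_i2^{i+1}I_{\{\bar h_i>r\}}.
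$$
The integral of the right-hand side over $(0,1)$ is at most $1+C\sum_i2^{i/\alpha}\gamma^*_{k_i}$, which is finite by (\ref{cond}). So (E.1) holds.

\emph{Case} (b). The windows are nonrandom, so $\rho(n,x)=2b\max\{\gamma_l:l\in U_k\}$, $n\in U_k$, is a scale. We have $\Delta\Gamma_n\le C\gamma_n$. Since $\sum_{n\in U_k}\gamma_n\le1+\gamma_1^*$, each window has $Q^\rho$-mass at most $C$. Thus, for every $c>0$,
$$
 \cN(r)\le C\,\#\{n:2b\gamma_n>r\}\le Ce^{2bc/r}\sum_ne^{-c/\gamma_n}.
$$
So $r\log(1+\cN(r))\to0$ as $r\to0$. Each $\cJ_k$ has at most one element, and (E.2) follows.

\emph{Cases} (c), (d). Take $\rho(n,x)=\gamma_n\vee|x|$. Then $\Delta\Gamma_n\le e\gamma_nE_{n-1}\eta_n\le C\gamma_n$, and $\cN(r)\le e\,\#\{n:\gamma_n>r\}+e\,\Sigma(r)\le Cr^{-p}$ for $r\le1$.

\emph{Case} (e). Put $B_n=\gamma_n^2E_{n-1}\eta_n^2$ and $g_n=\gamma_n$. Then
$$
 B_nI_{\{B_n>rg_n\}}\le r^{1-q/2}\gamma_n^{1+q/2}E_{n-1}\eta_n^q .
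$$
So $\cN_0(r)\le Cr^{1-q}$ for $r\le1$, and Proposition \ref{p13} applies.

\emph{The drift.} By (\ref{smooth}),
$$
 V_n(u)\le\gamma_n(\nabla W(u),R(u))+C_R\gamma_n^2(1+W(u)).
$$
Hence $[v_n]^+\le C_R\gamma_n^2\to0$. For $S=S_\ve$, and under (R.1) also for $S=\{W\ge1\}$, there is $c>0$ such that $V_n\le-c\gamma_n(1+W)$ on $S$ for all large $n$. This gives (J), (D) and (C$_S$). Under (R.1), Theorem \ref{main} completes the proof.

Under (R.2) it remains to exclude $|z_n|\to\infty$. Choose $\bar\gamma>0$ with $\bar\gamma|R(u)|\le|u|/2$ for $|u|\ge1$. Fix $k$ and let
$$
 \tau=\inf\{n\ge k:|z_n|<1\text{ or }\gamma_{n+1}>\bar\gamma\}.
$$
For $k<n\le\tau$ we have $|z_{n-1}|/2\le|\wh z_n|\le|z_{n-1}|$ and $|\xi_n|\le2|z_{n-1}|\eta_n$. The inequality $|y+x|\le|y|+x\operatorname{sign}y+2|x|I_{\{|x|>|y|\}}$ then gives
$$
 E_{n-1}|z_n|\le(1+\beta_n)|z_{n-1}|,\qquad \beta_n=4E_{n-1}\big[\gamma_n\eta_nI_{\{\gamma_n\eta_n>1/4\}}\big].
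$$
So $|z_{n\wedge\tau}|\prod_{k<l\le n}(1+\beta_l)^{-1}$, $n\ge k$, is a nonnegative generalized supermartingale. Since $\sum\beta_n=4\Sigma(1/4)<\infty$, the sequence $|z_{n\wedge\tau}|$ has a finite limit a.s. On $\{|z_n|\to\infty\}$ we have $\tau=\infty$ for some $k$, so this event is null.
\end{proof}

\begin{remark}
The new criterion is (a). For $\alpha=1$ it reads $\sum\gamma_k^*/k<\infty$, and it allows predictable gains with $\gamma_k^*$ of order $1/(\log k\,(\log\log k)^2)$. The other cases are included for comparison: (b) is the exponential criterion, and (c), (d), (e) correspond to the noise conditions of \cite{NNNM}, \cite{Li} and \cite{MP}. In discrete time our proofs use the smoothness of $W$ only through (\ref{smooth}), so (c) contains Theorem 2.1 of \cite{NNNM}.
\end{remark}

\subsubsection{Diffusions with fading noise}

Let $dz_t=R(z_t)\,dt+\sigma_t\,dw_t$, where $w$ is a Wiener process, $R$ satisfies (R.1), and $\sigma$ is a predictable matrix with Hilbert--Schmidt norm $|\sigma|$. Corollary \ref{c13} with $g=1$ and $B=|\sigma|^2$ gives $z_t\to0$ a.s.\ if
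\begin{equation}\label{diff}
 \int_0^1\log\Big(1+\int_0^\infty|\sigma_t|^2I_{\{|\sigma_t|^2>r\}}\,dt\Big)dr<\infty .
\end{equation}

If $\sigma$ is nonrandom, put $s_k=\int_{k-1}^k|\sigma_t|^2dt$. Take $G_t=t$ and $\rho=s_k$ on $(k-1,k]$, with $\rho=\infty$ if $s_k=0$. Then $\Gamma_k-\Gamma_{k-1}\le1$ and $\cN(r)\le\sum_ks_kI_{\{s_k>r\}}$. As in case (b) above, Theorem \ref{main} applies when $\sum_ke^{-c/s_k}<\infty$ for all $c>0$. This is equivalent to the series criterion of \cite{ACR}.

\section{Sharpness of the Logarithmic Condition}\label{s2}

\subsection{Notation and preliminaries}\label{s21}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ real random variables, and let $a=(a_k)$ be a nonrandom positive nonincreasing sequence. A \emph{predictable rearrangement} of $a$ is a sequence $\gamma_n=a_{\pi(n)}$, where $\pi$ is a random bijection of the positive integers and $\pi(n)$ is a measurable function of $\xi_1,\dots,\xi_{n-1}$.

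For $0<\alpha\le1$ introduce the following condition:
\begin{enumerate}
\item[(T$_\alpha$)] if $\alpha=1$, then $P(\xi_1>0)>0$; if $\alpha<1$, then $P(\xi_1\ge x)\ge e^{-Cx^\alpha}$ for some constant $C$ and all large $x$.
\end{enumerate}

The idea of the next lemma is to use small gains, which are plentiful, while waiting for a run of positive errors, and to raise the gain as the run continues.

\begin{lemma}\label{l21}
Suppose that {\rm(T$_\alpha$)} holds and $\Phi_\alpha(a)=\infty$. Then there are $\delta>0$ and a predictable rearrangement of $a$ with the following property. Almost surely there exist $l<n$, with $l$ arbitrarily large, such that
\begin{equation}\label{run}
 \xi_{l+1},\dots,\xi_n\ge\delta\qquad\text{and}\qquad\sum_{l<j\le n}\gamma_j\xi_j\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
There are $c,\delta>0$ and $i_0\ge1$ such that for every $i\ge i_0$ one can choose an integer $1\le\ell_i\le2^i$ and a number $x_i\ge\delta$ with
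$$
 p_i:=P(\xi_1\ge x_i)^{\ell_i}\ge k_i^{-1/4},\qquad \ell_ix_i\ge c\,2^{i/\alpha}.
$$
Indeed, for $\alpha=1$ take $x_i=\delta$ with $P(\xi_1\ge\delta)>0$, and $\ell_i=\lfloor c'2^i\rfloor$. For $\alpha<1$ take $\ell_i=1$ and $x_i=c'2^{i/\alpha}$. In both cases $c'>0$ is a sufficiently small constant. By (\ref{cond}) we can choose $i_0<i_1<\cdots$ so that
\begin{equation}\label{stage}
 c\sum_{i_{q-1}<i\le i_q}2^{i/\alpha}a_{k_i}\ge1,\qquad q\ge1 .
\end{equation}
Call $\Pi_i=\{k:k_{i-1}<k\le k_i\}$ the $i$th pool. It has at least $k_i/2$ elements, and $a_k\ge a_{k_i}$ on it.

We first use the indices $k\le k_{i_0}$ in increasing order, and then proceed in stages. Stage $q$ uses exactly the indices of the pools $\Pi_i$ with $i_{q-1}<i\le i_q$, as follows. A \emph{trial at level $i$} consists of $\ell_i$ consecutive steps made with the smallest unused indices of $\Pi_i$. It succeeds if all its errors are at least $x_i$. The stage begins with a trial at level $i_q$. After a success the level is lowered by one, and after a failure it is reset to $i_q$. The trials stop after a success at level $i_{q-1}+1$, in which case the stage is \emph{won}. They also stop if the pool needed for the next trial has too few unused indices. The remaining indices of the stage are then used in increasing order. This defines a predictable rearrangement.

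The outcomes of the trials depend only on the errors, so we may imagine the stage continued with unlimited pools. Each trial at level $i$ then begins, independently of the past, an unbroken series of successes down to level $i_{q-1}+1$ with probability
$$
 \prod_{i_{q-1}<j\le i}p_j\ge\prod_{j=0}^ik_j^{-1/4}\ge k_i^{-1/2}.
$$
So the expected number of trials at level $i$ is at most $k_i^{1/2}$. By Markov's inequality, they require more than $k_i/2$ indices with probability at most $2^{i+1}k_i^{-1/2}$. These bounds are summable in $i$. Hence a.s.\ all but finitely many stages are won.

The last trials of a won stage are consecutive successes at the levels $i_q,\dots,i_{q-1}+1$. Over their steps all errors are at least $\delta$, and $\sum\gamma_j\xi_j\ge\sum_ia_{k_i}\ell_ix_i\ge1$ by (\ref{stage}).
\end{proof}

\subsection{Discrete time}\label{s22}

Consider (\ref{rm}) with $d=1$ and a constant $z_0$. Let $R$ have at most linear growth, satisfy (R.2), and be continuous at $0$, so that $R(0)=0$.

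\begin{theorem}\label{t22}
Let $0<\alpha\le1$. Suppose that the errors are i.i.d.\ and centered, satisfy {\rm(T$_\alpha$)}, and have $E\exp\{|\xi_1/b|^\alpha\}<\infty$ for some $b>0$. Let $a_k\downarrow0$ and $\sum a_k=\infty$. Then $z_n\to0$ a.s.\ for every predictable rearrangement of $a$ if and only if
$$
 \sum_{k\ge1}\frac{a_k}{k}\,\big(\log(k+1)\big)^{1/\alpha-1}<\infty .
$$
If the series diverges, then $P(z_n\to0)=0$ for some predictable rearrangement, which depends neither on $R$ nor on $z_0$.
\end{theorem}

\begin{proof}
Since $\gamma^*=a$, sufficiency follows from Theorem \ref{t14}(a). If the series diverges, take the rearrangement of Lemma \ref{l21}. On $\{z_n\to0\}$ we have $|R(z_n)|\le\delta/2$ for all large $n$. So (\ref{run}) gives, for arbitrarily large $l$,
$$
 z_n-z_l\ge\sum_{l<j\le n}\gamma_j(\xi_j-\delta/2)\ge\frac12\sum_{l<j\le n}\gamma_j\xi_j\ge\frac12 .
$$
Hence $\{z_n\to0\}$ is a null set.
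\end{proof}

Thus, for every nondegenerate centered noise with an exponential moment, the exact condition is $\sum a_k/k<\infty$.

\begin{corollary}
For such noise, condition {\rm(\ref{expcrit})} does not imply convergence when the gains are predictable, even if $R(u)=-u$ and $\xi_n=\pm1$.
\end{corollary}

\begin{proof}
Let $a_k=1/(\log k\,\log\log k)$ for $k\ge16$, and $a_k=a_{16}$ for $k<16$. Every rearrangement of $a$ satisfies (\ref{expcrit}), while $\sum a_k/k=\infty$.
\end{proof}

By Theorem \ref{t14}(b), every nonrandom rearrangement of this sequence gives convergence. The failure is therefore caused only by the dependence of the order of the gains on the observations.

\subsection{Continuous time}\label{s23}

Consider the scalar equation
\begin{equation}\label{ou}
 dz_t=-z_t\,dt+\sigma_t\,dw_t,
\end{equation}
where $w$ is a Wiener process and $\sigma$ is predictable. It satisfies (A) and (II), as well as (D), (S.1) and (S.2) with $g=1$. Here $\cN_0(r)=\int_0^\infty\sigma_t^2I_{\{\sigma_t^2>r\}}\,dt$.

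\begin{theorem}\label{t23}
Let $f:(0,1]\to[0,\infty)$ be nonincreasing. The solution of {\rm(\ref{ou})} tends to zero a.s.\ for every predictable $\sigma$ with $\cN_0\le f$ on $(0,1]$ if and only if
$$
 \int_0^1\log\big(1+f(r)\big)\,dr<\infty .
$$
If the integral diverges, there is such a $\sigma$ with $\sigma_t\to0$ and $P(z_t\to0)=0$.
\end{theorem}

\begin{proof}
Sufficiency follows from (\ref{diff}). Suppose that the integral diverges. Then $f$ is unbounded, and the numbers $a_k=\sup\{r\in(0,1]:f(r)\ge k\}$ are positive and decrease to zero. They satisfy
$$
 \#\{k:a_k>r\}\le\lfloor f(r)\rfloor\le\#\{k:a_k\ge r\}.
$$
Therefore
$$
 \sum_k\frac{a_k}k=\int_0^1\sum_{k:\,a_k\ge r}\frac1k\,dr\ge\int_0^1\log\big(1+\lfloor f(r)\rfloor\big)\,dr=\infty .
$$

Take the rearrangement rule of Lemma \ref{l21} for standard normal errors and $\alpha=1$. Starting from $t_0=0$, compute $\gamma_n$ from $\xi_1,\dots,\xi_{n-1}$ by this rule, and put
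$$
 t_n=t_{n-1}+\gamma_n,\qquad \sigma_t=\gamma_n^{1/2}\ \text{ on }(t_{n-1},t_n],\qquad \xi_n=\gamma_n^{-1/2}(w_{t_n}-w_{t_{n-1}}).
$$
The $t_n$ are stopping times, and $t_n\to\infty$ because $\sum a_k=\infty$. The process $\sigma$ is predictable and tends to zero. By the strong Markov property the $\xi_n$ are i.i.d.\ standard normal. Since $a_k\le1$,
$$
 \cN_0(r)=\sum_ka_k^2I_{\{a_k>r\}}\le f(r).
$$
Finally,
$$
 z_{t_n}-z_{t_l}=\sum_{l<j\le n}\gamma_j\xi_j-\int_{t_l}^{t_n}z_t\,dt .
$$
If $|z_t|\le\delta/2$ for $t\ge t_l$ and (\ref{run}) holds, the right-hand side is at least $1/2$. By Lemma \ref{l21}, $P(z_t\to0)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACR} J. A. D. Appleby, J. Cheng and A. Rodkina, Classification of the asymptotic behaviour of globally stable linear differential equations with respect to state-independent stochastic perturbations. arXiv:1310.2345, 2013.

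\bibitem{Be} M. Bena\"{\i}m, Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 1--68.

\bibitem{Bl} J. R. Blum, Approximation methods which converge with probability one. \emph{Ann. Math. Statist.} \textbf{25} (1954), 382--386.

\bibitem{CW} T. Chan and D. Williams, An ``excursion'' approach to an annealing problem. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{105} (1989), 169--176.

\bibitem{Du} R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} \textbf{1} (1967), 290--330.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On a new law of large numbers. \emph{J. Analyse Math.} \textbf{23} (1970), 103--111.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{JOP} B. Jamison, S. Orey and W. Pruitt, Convergence of weighted averages of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{4} (1965), 40--44.

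\bibitem{KRV} R. L. Karandikar, B. V. Rao and M. Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343, 2025.

\bibitem{KH} S. R. Kulkarni and C. S. Horn, An alternative proof for convergence of stochastic approximation algorithms. \emph{IEEE Trans. Automat. Control} \textbf{41} (1996), 419--424.

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{LST} N. Lazrieva, T. Sharia and T. Toronjadze, Semimartingale stochastic approximation procedure and recursive estimation. arXiv:0705.1794, 2007.

\bibitem{Li} G. Li, Almost sure convergence of stochastic approximation procedures. \emph{Statist. Sinica} \textbf{4} (1994), 361--372.

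\bibitem{LS} R. Sh. Liptser and A. N. Shiryayev, \emph{Theory of Martingales}. Kluwer, 1989.

\bibitem{MP} M. M\'etivier and P. Priouret, Th\'eor\`emes de convergence presque s\^ure pour une classe d'algorithmes stochastiques \`a pas d\'ecroissant. \emph{Probab. Theory Related Fields} \textbf{74} (1987), 403--428.

\bibitem{NNNM} H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method. \emph{Ann. Math. Statist.} \textbf{22} (1951), 400--407.

\bibitem{RS} H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications. \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{Sh} T. Sharia, Truncated stochastic approximation with moving bounds: convergence. arXiv:1101.0031.

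\end{thebibliography}

\end{document}
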